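\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\bG}{\mathbf G}
\newcommand{\pr}[2]{\langle #1\rangle_{#2}}
\newcommand{\st}{\operatorname{st}}

\title{On exact superpositions of non-anticipative projections\\ and the number of programmed iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be a set of disturbances defined on a set $T$, and let $\cH$ be a family of subsets of $T$. Serkov proved that if $\cH$ is a finite chain, then the greatest $\cH$-non-anticipative multiselector of any multifunction (m/f) on $\Omega$ is obtained by applying explicit projections in decreasing order. We allow arbitrary $\Omega$ and $\cH$ and an arbitrary finite or transfinite schedule of projections. We give a necessary and sufficient condition for the schedule to produce the greatest multiselector of every m/f, whatever the set of trajectories. When $\cH$ is a chain, this determines the least number of Chentsov's iterations that suffices for all m/f. It equals a branching depth $d(\Omega)$ if this depth is an ordinal and two completeness conditions hold; otherwise no ordinal suffices. For a chain and compact-valued m/f, the conditions are not needed and the number is $\min\{d(\Omega),\aleph_0\}$. For example, left-continuous step disturbances with at most $m\ge1$ jumps at unknown instants require exactly $m+1$ iterations in the worst case.
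\end{abstract}

\section*{Introduction}

Consider a set $\Omega$ of disturbances and a set $Z$ of trajectories, both consisting of functions on $T$. A multifunction (m/f) $\alpha$ assigns to each disturbance $\omega$ the set $\alpha(\omega)\subset Z$ of trajectories acceptable to the control side. The available information is described by a family $\cH$ of subsets of $T$, usually the segments $[t_0,t]$: the response on a set $A\in\cH$ may depend only on the disturbance on $A$. All responses that obey this rule lie in the greatest $\cH$-non-anticipative multiselector $\pr\alpha\cH$ of $\alpha$.

For a single set $A$, this multiselector is given by an explicit projection $\pr\alpha A$. The projections have been combined in two ways. Chentsov \cite{Ch97,Ch01} iterates the operator $\Gamma$ that intersects all of them, and under topological assumptions the sequence of iterates converges to $\pr\alpha\cH$. Without such assumptions, transfinite iterations converge, with a bound that depends on the cardinality of the set of all multiselectors of $\alpha$ \cite{Se17}. The second way is due to Serkov \cite[Theorem~2]{Se23}. For a finite chain $\cH=\{H_1\subset\dots\subset H_k\}$ and every $\alpha$, he proved that
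\begin{equation}\label{serkov}
\pr{\dots\pr{\alpha}{H_k}\dots}{H_1}=\pr\alpha\cH .
\end{equation}
This also covers an infinite chain if $\Omega$ is finite and any two disturbances have a greatest set of agreement in the chain \cite[Corollary~3]{Se23}.

Call a superposition of projections \emph{exact} if it gives $\pr\alpha\cH$ for all $Z$ and $\alpha$, as \eqref{serkov} does. We ask which superpositions are exact, and how many iterations of $\Gamma$ are needed for exactness.

Theorem~\ref{main} answers the first question by a necessary and sufficient condition. The family $\cH$ need not be finite or a chain, and $\Omega$ is arbitrary. The projections may be applied in any order, repeatedly, several at a time, and transfinitely. Formula \eqref{serkov} is a special case, and Corollary~\ref{backward} gives its transfinite extension together with a converse.

Theorems~\ref{iter} and~\ref{compact} answer the second question for chains, first for all m/f and then for compact-valued ones. The answer is governed by the depth $d(\Omega)$ of binary branching in $\Omega$. Under the hypotheses of \cite[Corollary~3]{Se23}, a set of $N$ disturbances needs at most $\lceil\log_2N\rceil$ iterations, and this bound is sharp, whereas \eqref{serkov} may need $N-1$ successive projections. The depth can also be finite when there is a continuum of disturbances and of branching instants. Since one iteration involves all projections, these numbers measure the nesting depth of the formula rather than the total work.

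Finite termination of programmed iterations in special classes of control problems is treated in \cite[Ch.~5]{SC81}, and a link between iterations and the number of switchings in evasion problems appears in \cite{Ch17}. Single-valued non-anticipative selectors are studied in \cite{SC20,GS25}.

We also borrow ideas from outside control theory. For finite $\Omega$ and $\cH$, a projection is a batch of semijoins, and Theorem~\ref{main} is then a counterpart of the classical fact that semijoin programs fully reduce precisely the acyclic database schemes \cite{BC81,BFMY}. Our test m/f is a tree unfolding in the spirit of canonical databases \cite{CM77}. The rank that defines $d(\Omega)$ is a form of the Horton--Strahler number and of the (ordinal) Littlestone dimension \cite{Li88,BHM}. The choice of a gate in the proof of Theorem~\ref{iter} follows Littlestone's optimal prediction rule.

Section~\ref{defs} fixes the notation, and Section~\ref{branches} introduces the branches of $\Omega$. The criterion is proved in Section~\ref{criterion} and applied to chains in Section~\ref{chains}. Section~\ref{examples} contains examples, and Section~\ref{conclusion} lists some remaining questions.

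\section{Definitions and notation}\label{defs}

The sign $\subset$ denotes non-strict inclusion. The letters $\xi,\eta,\lambda$ denote ordinals, and $\aleph_0$ is the least infinite ordinal. We assume the axiom of choice.

Fix non-empty sets $T$, $Y$ and $\Omega\subset Y^T$, and a non-empty family $\cH$ of non-empty subsets of $T$. For functions $f,g$ on $T$, we write $f\sim_Ag$ if they coincide on $A$. An \emph{m/f} is a map $\alpha$ from $\Omega$ to the subsets of some set $Z\subset X^T$. The sets $X$ and $Z$ are not fixed, so the words ``for every m/f'' quantify over them too. We write $\beta\sqsubseteq\alpha$, and call $\beta$ a \emph{multiselector} of $\alpha$, if $\beta(\omega)\subset\alpha(\omega)$ for all $\omega$.

Following \cite{Se23}, define the \emph{projection} associated with $A\in\cH$ by
\[
\pr\alpha A(\omega)=\{h\in\alpha(\omega)\mid \text{for every }\nu\in\Omega\text{ with }\nu\sim_A\omega\text{ there is }h'\in\alpha(\nu)\text{ with }h'\sim_Ah\}.
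\]
An m/f $\beta$ is \emph{$\cH$-non-anticipative} if $\pr\beta A=\beta$ for all $A\in\cH$. Equivalently, $\beta(\omega)$ and $\beta(\nu)$ have the same set of restrictions to $A$ whenever $\omega\sim_A\nu$. Pointwise unions preserve this property, so each $\alpha$ has a greatest $\cH$-non-anticipative multiselector $\pr\alpha\cH$. A \emph{non-anticipative selector} of $\alpha$ on $D\subset\Omega$ is a map $f$ on $D$ such that $f(\omega)\in\alpha(\omega)$, and $f(\omega)\sim_Af(\nu)$ whenever $A\in\cH$ and $\omega\sim_A\nu$.

A \emph{schedule} of length $\lambda$ is a sequence $\bG=(\cG_\eta)_{\eta<\lambda}$ of subfamilies of $\cH$. It transforms $\alpha$ by the recursion
\begin{equation}\label{recursion}
\alpha_\xi(\omega)=\alpha(\omega)\cap\bigcap_{\eta<\xi}\ \bigcap_{A\in\cG_\eta}\pr{\alpha_\eta}A(\omega),\qquad \xi\le\lambda .
\end{equation}
A finite schedule of singletons gives an ordinary superposition, as in \eqref{serkov}. The \emph{full} schedule, in which $\cG_\eta=\cH$ for all $\eta$, gives the iterates $\Gamma^\xi[\alpha]$ of Chentsov's operator
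\[
\Gamma[\alpha](\omega)=\bigcap_{A\in\cH}\pr\alpha A(\omega).
\]
The projections are isotone, so induction on $\xi$ shows that for every schedule
\begin{equation}\label{sandwich}
\pr\alpha\cH\sqsubseteq\Gamma^\xi[\alpha]\sqsubseteq\alpha_\xi .
\end{equation}
The schedule is \emph{exact at $\omega$} if $\alpha_\lambda(\omega)=\pr\alpha\cH(\omega)$ for every m/f $\alpha$. It is \emph{exact} if it is exact at all $\omega\in\Omega$.

\section{Branches of the disturbance set: basic properties}\label{branches}

A \emph{cell} is a pair $(A,c)$, where $A\in\cH$ and $c$ is a class of the relation $\sim_A$ on $\Omega$. We call $A$ the \emph{label} of the cell, and we identify the cell with $c$ when speaking of its points. A cell is an \emph{inner cell} of a set $K\subset\Omega$ if it lies in $K$. It is a \emph{boundary cell} of $K$ if it meets both $K$ and $\Omega\setminus K$.

A set $K\subset\Omega\setminus\{\omega\}$ is a \emph{branch at $\omega$} if
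\begin{itemize}
\item[(b1)] any two points of $K$ are joined by a finite sequence in which consecutive points lie in a common inner cell of $K$;
\item[(b2)] $K$ has at least one boundary cell, and all its boundary cells contain $\omega$.
\end{itemize}
A \emph{branch} is a branch at some point. The \emph{base} $a(K)$ is the union of the labels of the boundary cells of $K$. A \emph{gate} of $K$ is a point of $K$ that lies in all its boundary cells. Thus, if $K$ is a branch at $\omega$, its gates are the points $\theta\in K$ with $\theta\sim_{a(K)}\omega$. A branch is \emph{regular} if it has a gate and $a(K)\in\cH$. This holds if and only if there is a greatest set among the labels of its boundary cells.

Let $\Omega_\omega$ be the union of $\{\omega\}$ and all branches at $\omega$.

\begin{lemma}\label{basic}
{\rm(i)} Distinct branches at $\omega$ are disjoint, and $\Omega_\omega$ has no boundary cells.

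{\rm(ii)} Let $\theta$ be a gate of a branch $K$, and let $L$ be a branch at $\theta$. Then either $L\subset K$ and $a(L)\not\subset a(K)$, or $L\cap K=\varnothing$ and $a(L)\subset a(K)$. The branches of the first kind cover $K\setminus\{\theta\}$.

{\rm(iii)} If $\theta$ is a gate of $K$, $C\in\cH$, $C\supsetneq a(K)$ and $\nu\sim_C\theta$, then $\nu$ is a gate of $K$.
\end{lemma}

\begin{proof}
1. The cells that do not contain $\omega$ generate an equivalence relation on $\Omega\setminus\{\omega\}$. By (b1) and (b2), the branches at $\omega$ are exactly those of its classes that have boundary cells. Hence they are disjoint. A cell containing $\omega$ is a boundary cell of every class it meets, so it lies in $\Omega_\omega$. Any other cell lies in one class. This proves (i).

2. The inner cells of $L$ miss $\theta$, so none of them is a boundary cell of $K$. By (b1), either $L\subset K$ or $L\cap K=\varnothing$.

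If $L\cap K=\varnothing$, each boundary cell of $L$ contains $\theta$ and meets $L$. It is therefore a boundary cell of $K$, and $a(L)\subset a(K)$.

If $L\subset K$, then (b1) for $K$ gives an inner cell $(A,c)$ of $K$ that is a boundary cell of $L$. So $\theta\in c$ and $A\subset a(L)$. Let $K$ be a branch at $\omega$. The inclusion $A\subset a(K)$ would give $\omega\sim_A\theta$ and hence $\omega\in c\subset K$, which is false. Thus $a(L)\not\subset a(K)$. Finally, (b1) and (i) imply $K\subset\Omega_\theta$, which gives the last assertion of (ii).

3. In (iii), the cell with label $C$ through $\theta$ is not a boundary cell of $K$. Hence $\nu\in K$, and also $\nu\sim_{a(K)}\theta$.
\end{proof}

Given a schedule $\bG$, define by recursion the families $\cR_\xi$, $\xi\le\lambda$, of branches \emph{resolved in $\xi$ steps}. A branch $K$ belongs to $\cR_\xi$ if there are $\eta<\xi$ and a gate $\theta$ of $K$ such that
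\begin{equation}\label{resolved}
a(K)\in\cG_\eta\quad\text{and every branch at $\theta$ contained in $K$ belongs to }\cR_\eta .
\end{equation}
These families increase with $\xi$, and $\cR_0=\varnothing$. They depend only on $\Omega$, $\cH$ and $\bG$.

\begin{lemma}\label{selector}
Let $\cK\subset\cR_\xi$ be a family of branches at $\omega$, and let $h\in\alpha_\xi(\omega)$. Then $\alpha$ has a non-anticipative selector $f$ on $\{\omega\}\cup\bigcup\cK$ with $f(\omega)=h$.
\end{lemma}

\begin{proof}
We use induction on $\xi$. Put $f(\omega)=h$. For $K\in\cK$, take $\eta$ and $\theta$ from \eqref{resolved}. Since $h\in\pr{\alpha_\eta}{a(K)}(\omega)$, there is $h'\in\alpha_\eta(\theta)$ with $h'\sim_{a(K)}h$. The induction hypothesis and Lemma~\ref{basic}(ii) give a non-anticipative selector $f$ on $K$ with $f(\theta)=h'$. Doing this for each $K$ defines $f$.

Suppose that $\nu\in K$, $A\in\cH$ and $\nu\sim_A\omega$. The corresponding cell is a boundary cell of $K$, so $\nu\sim_A\theta$ and $A\subset a(K)$. Therefore $f(\nu)\sim_Ah'\sim_Ah$. If $\nu\sim_A\nu'$ with $\nu,\nu'$ in different members of $\cK$, their cell contains $\omega$ by (b2). Hence $f(\nu)\sim_Ah\sim_Af(\nu')$.
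\end{proof}

\section{A criterion of exactness}\label{criterion}

We shall prove that a schedule is exact at a point if and only if it resolves all branches at that point. Sufficiency will follow from Lemma~\ref{selector}. For necessity we construct a single test m/f.

Fix $\bG$ and $\omega_0\in\Omega$. A \emph{node} is a finite, possibly empty, sequence
\[
\sigma=\bigl((\eta_1,C_1,\omega_1),\dots,(\eta_n,C_n,\omega_n)\bigr),\qquad
\lambda=\eta_0>\eta_1>\dots>\eta_n,\quad C_i\in\cG_{\eta_i},\quad \omega_i\sim_{C_i}\omega_{i-1},
\]
with $\omega_i\in\Omega$. Its \emph{stage} is $\st(\sigma)=\eta_n$, and it \emph{lies over} the point $e(\sigma)=\omega_n$. The nodes form a tree whose root, the empty sequence, we place at the top. The edge from $\sigma$ to its parent has the label $C(\sigma)=C_n$. It carries the cell with that label through $\omega_{n-1}$ and $\omega_n$. Stages decrease downwards, so there is no infinite descending path. Every non-empty connected set of nodes has a unique highest node, its \emph{top}.

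All paths are simple, and paths of length zero are allowed. For $A\subset T$, an \emph{$A$-path} is a path all of whose labels contain $A$. Let $\sigma^A$ be the highest node joined to $\sigma$ by an $A$-path. Let $\sigma^{A+}$ be the highest node joined to $\sigma$ by a path all of whose labels contain $A$ strictly.

Take the set of nodes as $X$, and put
\[
h_\sigma(t)=\sigma^{\{t\}},\qquad Z=\{h_\sigma\mid\sigma\in X\},\qquad \alpha^*(\omega)=\{h_\sigma\mid e(\sigma)=\omega\}.
\]
The path between two nodes is unique, so
\begin{equation}\label{agree}
h_\sigma\sim_Ah_\tau\iff\text{$\sigma$ and $\tau$ are joined by an $A$-path}.
\end{equation}
Let $W$ be the set of nodes $\sigma$ with $h_\sigma\in\pr{\alpha^*}\cH(e(\sigma))$. By \eqref{agree} and the non-anticipativity of $\pr{\alpha^*}\cH$, it has the following property.
\begin{itemize}
\item[(W)] If $\tau\in W$, $A\in\cH$ and $\nu\sim_Ae(\tau)$, then an $A$-path joins $\tau$ to a node of $W$ lying over $\nu$.
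\end{itemize}

\begin{lemma}\label{root}
If $\alpha^*_\lambda(\omega_0)=\pr{\alpha^*}\cH(\omega_0)$, then the root belongs to $W$.
\end{lemma}

\begin{proof}
We show by induction on $\xi$ that $h_\sigma\in\alpha^*_\xi(e(\sigma))$ whenever $\st(\sigma)\ge\xi$. Let $\eta<\xi$, $C\in\cG_\eta$ and $\nu\sim_Ce(\sigma)$. Appending $(\eta,C,\nu)$ to $\sigma$ gives a node $\tau$ with $h_\tau\sim_Ch_\sigma$. By the induction hypothesis, $h_\sigma\in\alpha^*_\eta(e(\sigma))$ and $h_\tau\in\alpha^*_\eta(\nu)$. Hence $h_\sigma\in\pr{\alpha^*_\eta}C(e(\sigma))$, as \eqref{recursion} requires. It remains to take the root for $\sigma$ and to put $\xi=\lambda$.
\end{proof}

For a branch $K$, keep only the nodes over $K$ and the edges that carry inner cells of $K$. The components of the resulting forest are called \emph{$K$-pieces}. An edge with exactly one end in a $K$-piece carries a boundary cell of $K$. Consequently, a path that starts in a $K$-piece stays in it if none of its labels is a subset of $a(K)$.

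\begin{lemma}\label{regular}
If $\omega\in e(W)$, then every branch $K$ at $\omega$ is regular.
\end{lemma}

\begin{proof}
1. Call a $K$-piece \emph{live} if it meets $W$. Live pieces exist by (b2) and (W). If an $A$-path starts over an inner cell $(A,c)$ of $K$, then the cells of its edges lie in $c$, so the path stays in one $K$-piece. By (b1) and (W), every live piece therefore contains a node of $W$ over each point of $K$.

2. Suppose that $K$ is not regular. Then for each label $C$ of a boundary cell of $K$ there is a boundary cell whose label is not a subset of $C$. Choose a live piece $\kappa$ whose top $\rho$ has the least possible stage. Choose a boundary cell $(A,c)$ of $K$, with $A\not\subset C(\rho)$ if $\rho$ is not the root.

Take $\tau\in\kappa\cap W$ over a point of $c$. By (W), an $A$-path leads from $\tau$ to a node $\tau'\in W$ over $\omega$. This path leaves $\kappa$ and does not use an edge above $\rho$. So it passes from a node of $\kappa$ to a child $\sigma\notin\kappa$ of that node, and $\tau'$ equals $\sigma$ or lies below it.

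The edge above $\sigma$ carries a boundary cell of $K$. Choose a boundary cell $(A',c')$ with $A'\not\subset C(\sigma)$. By (W), an $A'$-path leads from $\tau'$ to a node $\tau''\in W$ over $c'\cap K$. Neither this path nor the $K$-piece of $\tau''$ contains the edge above $\sigma$. That piece is live, and its top has stage at most $\st(\sigma)<\st(\rho)$. This contradicts the choice of $\kappa$.
\end{proof}

The next lemma is the main step. Its difficulty is that the ancestors of a node of $W$ need not belong to $W$.

\begin{lemma}\label{key}
Let $K$ be a branch with base $A$, and let $\tau\in W$ lie over a gate of $K$. If the node $\rho=\tau^{A+}$ differs from $\tau^A$, then $K\in\cR_{\st(\rho)+1}$.
\end{lemma}

\begin{proof}
We use induction on $\eta=\st(\rho)$, for all $K$ and $\tau$ at once. The assumption gives $C(\rho)=A$, so $A\in\cG_\eta$. Call a branch \emph{bad} if it lies in $K$ and does not belong to $\cR_\eta$. Suppose that $K\notin\cR_{\eta+1}$. Then there is a bad branch at every gate of $K$. Put
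\[
V=\{\pi\in W\mid\pi^{A+}=\rho\}.
\]
This set contains $\tau$, and by Lemma~\ref{basic}(iii) all its nodes lie over gates of $K$.

1. Let $\pi\in V$, let $L$ be a bad branch at $e(\pi)$, and put $B=a(L)$ and $\sigma=\pi^B$. We claim that
\begin{itemize}
\item[(a)] $B$ is the label of an edge between $\rho$ and $\pi$;
\item[(b)] $e(\sigma)$ is a gate of $L$, and some $\pi'\in V$ satisfies $e(\pi')=e(\sigma)$ and $(\pi')^{B+}=(\pi')^B=\sigma$.
\end{itemize}
Lemma~\ref{basic}(ii) gives $B\not\subset A=C(\rho)$. Hence $\sigma$ lies on the path from $\rho$ to $\pi$, and $\st(\sigma)\le\eta$. By Lemma~\ref{regular}, $L$ is regular. For any gate $\theta$ of $L$, property (W) gives a node $\pi'\in W$ over $\theta$ with $(\pi')^B=\sigma$.

If $(\pi')^{B+}\ne\sigma$, then $(\pi')^{B+}$ has stage less than $\eta$, and the induction hypothesis gives $L\in\cR_\eta$. As $L$ is bad, we must have $(\pi')^{B+}=\sigma$. By Lemma~\ref{basic}(iii), $e(\sigma)$ is a gate of $L$. We may therefore repeat the choice of $\pi'$ with $\theta=e(\sigma)$.

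The $B$-path from $\sigma$ to $\pi$ starts over $L$ and ends over a point outside $L$. One of its edges thus carries a boundary cell of $L$, and the label of that edge equals $B$. This proves (a). In particular $B\supsetneq A$. Since a $B$-path joins $\pi'$ to $\pi$, we get $\pi'\in V$, which completes (b).

2. Put $\pi_0=\tau$. Given $\pi_k\in V$, statement (a) shows that the bad branches at $e(\pi_k)$ have only finitely many bases. Choose such a branch $L_k$ whose base $B_k$ is minimal under inclusion. Put $\sigma_k=\pi_k^{B_k}$, and let $\pi_{k+1}$ be the node given by (b).

We show that $L_{k+1}\subset L_k$. The point $e(\pi_{k+1})$ is a gate of $L_k$. So if the inclusion fails, Lemma~\ref{basic}(ii) gives $L_{k+1}\cap L_k=\varnothing$ and $B_{k+1}\subset B_k$.

If $B_{k+1}=B_k$, then $\sigma_{k+1}=\sigma_k$. This node lies over both branches, which is impossible.

Let $B_{k+1}\subsetneq B_k$. The cell with label $B_k$ through $e(\pi_k)$ and $e(\pi_{k+1})$ is then neither a boundary cell nor an inner cell of $L_{k+1}$. Hence $e(\pi_k)\notin L_{k+1}$. Also $e(\pi_k)\sim_{B_{k+1}}e(\pi_{k+1})$, so $e(\pi_k)$ lies in all boundary cells of $L_{k+1}$. Thus $L_{k+1}$ is a bad branch at $e(\pi_k)$, contrary to the minimality of $B_k$.

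3. Let $\kappa_k$ be the $L_k$-piece containing $\sigma_k$. It contains $\pi_{k+1}$, because $\pi_{k+1}^{B_k+}=\sigma_k$. Step 2 and Lemma~\ref{basic}(ii) give $B_{k+1}\not\subset B_k$, so the $B_{k+1}$-path from $\pi_{k+1}$ to $\sigma_{k+1}$ stays in $\kappa_k$. Inner cells of $L_{k+1}$ are inner cells of $L_k$, and $e(\sigma_k)=e(\pi_{k+1})\notin L_{k+1}$. Therefore
\[
\kappa_{k+1}\subset\kappa_k\setminus\{\sigma_k\}.
\]
The tops of these pieces can only move downwards, so for all large $k$ they equal one node $\sigma_*$. For such $k$, both $\sigma_k$ and $\sigma_{k+1}$ lie on the path from $\sigma_*$ down to $\pi_{k+1}$. The part of this path from $\sigma_*$ to $\sigma_{k+1}$ lies in $\kappa_{k+1}$ and so avoids $\sigma_k$. Hence $\sigma_{k+1}$ is strictly above $\sigma_k$ for all large $k$. This is impossible, because a node has finitely many ancestors.
\end{proof}

\begin{theorem}\label{main}
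Let $\Omega$ and $\cH$ be arbitrary, let $\bG$ be a schedule of length $\lambda$, and let $\omega_0\in\Omega$. The following statements are equivalent.

{\rm(i)} The schedule $\bG$ is exact at $\omega_0$.

{\rm(ii)} Every branch at $\omega_0$ belongs to $\cR_\lambda$.

{\rm(iii)} For every m/f $\alpha$ and every $h\in\alpha_\lambda(\omega_0)$, there is a non-anticipative selector $f$ of $\alpha$ on $\Omega_{\omega_0}$ with $f(\omega_0)=h$.

\noindent In particular, $\bG$ is exact if and only if every branch belongs to $\cR_\lambda$.
\end{theorem}

\begin{proof}
1. Lemma~\ref{selector} shows that (ii) implies (iii).

2. Assume (iii). The m/f equal to $\{f(\nu)\}$ for $\nu\in\Omega_{\omega_0}$ and empty elsewhere is $\cH$-non-anticipative, because $\Omega_{\omega_0}$ has no boundary cells. Hence $h\in\pr\alpha\cH(\omega_0)$. Together with \eqref{sandwich}, this gives (i).

3. Assume (i), and let $K$ be a branch at $\omega_0$ with base $A$. By Lemmas~\ref{root} and~\ref{regular}, the root belongs to $W$ and $K$ is regular. By (W), there is $\tau\in W$ over a gate of $K$ such that $\tau^A$ is the root. The node $\tau^{A+}$ lies over $K$ by Lemma~\ref{basic}(iii). So it is not the root, and its stage is less than $\lambda$. Lemma~\ref{key} gives $K\in\cR_\lambda$.
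\end{proof}

\begin{remark}\label{finite}
The proof shows that a schedule which is not exact at $\omega_0$ already fails on the m/f $\alpha^*$. If $\Omega$, $\cH$ and $\lambda$ are finite, then so are the sets $X$ and $Z$ of this m/f.
\end{remark}

\section{Chains and the number of iterations}\label{chains}

We first describe the branches when $\cH$ is a chain. The unions of subfamilies of $\cH$ then form a chain $\overline\cH$, whose order we denote by $\le$. For $\omega\ne\nu$, put
\[
s(\omega,\nu)=\bigcup\{A\in\cH\mid\omega\sim_A\nu\}.
\]
Let $s(\omega,\omega)=\top$, a formal element greater than all members of $\overline\cH$. For $A\in\overline\cH$, we have $\omega\sim_A\nu$ if and only if $A\le s(\omega,\nu)$. Consequently
\[
s(\omega,\nu)\ge\min\{s(\omega,\theta),s(\theta,\nu)\},
\]
with equality when the two terms on the right differ.

For $\nu\ne\omega$ with $s(\omega,\nu)\ne\varnothing$, put
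\[
K(\omega,\nu)=\{\theta\in\Omega\mid s(\theta,\nu)>s(\omega,\nu)\}.
\]
A cell meeting this set is inner if its label exceeds $s(\omega,\nu)$; otherwise it contains $\omega$ and the whole set. Any two distinct points of the set share an inner cell. So $K(\omega,\nu)$ is a branch at $\omega$ with base $s(\omega,\nu)$, and all its points are gates. By (b2) and Lemma~\ref{basic}(i), every branch at $\omega$ has this form. Since $K=\{\theta\mid s(\theta,\nu)>a(K)\}$ for every $\nu\in K$, any two branches are nested or disjoint.

We can now find all schedules that, like \eqref{serkov}, are exact regardless of the disturbance set. In the next statement $\cH$ is again arbitrary.

\begin{corollary}\label{backward}
A schedule $\bG$ of length $\lambda$ is exact for all $Y$ and all non-empty $\Omega\subset Y^T$ if and only if $\cH$ is a chain and there are ordinals $p(A)<\lambda$, $A\in\cH\setminus\{T\}$, such that
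\[
A\in\cG_{p(A)},\qquad A\subsetneq A'\ \Rightarrow\ p(A')<p(A).
\]
\end{corollary}

\begin{proof}
1. Assume the condition. Each non-empty subfamily of $\cH\setminus\{T\}$ has a greatest element, found by minimizing $p$. A cell with label $T$ is a singleton and so is never a boundary cell. Thus every branch $K$ is regular and $a(K)\ne T$. By Lemma~\ref{basic}(ii), a branch inside $K$ at a gate of $K$ has a strictly larger base. Induction on $p(a(K))$ gives $K\in\cR_{p(a(K))+1}$, and Theorem~\ref{main} applies.

2. Suppose that $A,B\in\cH$ are incomparable. Let $\Omega$ consist of the four functions
\[
\omega_{ij}=(i\,\mathbf 1_{T\setminus B},\ j\,\mathbf 1_{T\setminus A}),\qquad i,j\in\{0,1\}.
\]
The cells with label $A$ are $\{\omega_{i0},\omega_{i1}\}$, and those with label $B$ are $\{\omega_{0j},\omega_{1j}\}$. So $\Omega\setminus\{\omega_{00}\}$ is a branch without gates, and no schedule is exact.

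3. Let $\cH$ be a chain, and let $\bG$ be exact for $\Omega=\{0,1\}^T$. At every point there is a branch with any prescribed base $A\in\cH\setminus\{T\}$, obtained by changing the function exactly on $T\setminus A$. Let $p(A)$ be the least $\eta$ for which \eqref{resolved} holds for some branch $K$ with base $A$ and some gate $\theta$. If $A\subsetneq A'\ne T$, a branch at this $\theta$ with base $A'$ lies in $K$ by Lemma~\ref{basic}(ii). It belongs to $\cR_{p(A)}$, so $p(A')<p(A)$.
\end{proof}

Formula \eqref{serkov} is the case $\cG_j=\{H_{k-j}\}$, $0\le j<k$.

In the rest of this section $\cH$ is a chain. Define families $\cD_\xi$ of branches by recursion: $K\in\cD_\xi$ if, for every $\eta<\xi$, the branch $K$ contains two disjoint members of $\cD_\eta$. Thus $\cD_0$ consists of all branches. The families decrease, and at a limit ordinal the family is the intersection of the earlier ones. A branch that contains a member of $\cD_\xi$ belongs to $\cD_\xi$.

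The \emph{rank} $r(K)$ is the greatest $\xi$ with $K\in\cD_\xi$, or $\infty$ if $K$ belongs to all these families. The \emph{branching depth} is
\[
d(\Omega)=\sup\{r(K)+1\mid K\text{ is a branch}\},
\]
where $\sup\varnothing=0$ and $\infty$ exceeds all ordinals. We also need two completeness conditions.
\begin{itemize}
\item[(A)] $s(\omega,\nu)\in\cH\cup\{\varnothing\}$ for all $\omega\ne\nu$.
\item[(B)] Every non-empty family of branches that is totally ordered by inclusion has a common point.
\end{itemize}
Condition (A) is the agreement condition of \cite[Corollary~3]{Se23}, except that the empty set is allowed. Condition (B) holds for every finite $\Omega$.

\begin{theorem}\label{iter}
Let $\cH$ be a chain and let $\lambda$ be an ordinal. The equality $\Gamma^\lambda[\alpha]=\pr\alpha\cH$ holds for every m/f $\alpha$ if and only if {\rm(A)} and {\rm(B)} hold and $d(\Omega)\le\lambda$.
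\end{theorem}

By \eqref{sandwich}, it follows that no schedule of any length is exact if (A) fails, if (B) fails, or if $d(\Omega)=\infty$.

\begin{proof}
We apply Theorem~\ref{main} to the full schedule.

1. Assume (A), (B) and $d(\Omega)\le\lambda$. We prove that $K\in\cR_{r(K)+1}$ by induction on $\eta=r(K)$. No two members of $\cD_\eta$ inside $K$ are disjoint. Hence they are nested, and by (B) they have a common point $\theta$. A branch at $\theta$ inside $K$ misses $\theta$, so its rank is less than $\eta$ and it belongs to $\cR_\eta$. The point $\theta$ is a gate of $K$, and $a(K)\in\cH$ by (A). Thus \eqref{resolved} holds.

2. Conversely, let all branches belong to $\cR_\lambda$. Their bases lie in $\cH$, which gives (A). We use the following observation. If $K,\eta,\theta$ satisfy \eqref{resolved}, then every branch $M\subset K\setminus\{\theta\}$ lies in a member of $\cR_\eta$. Indeed, $M$ meets a branch at $\theta$ inside $K$, and it is contained in that branch because its inner cells miss $\theta$.

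Suppose that a non-empty nested family $\cK$ of branches has no common point. Take the least $\xi$ such that some $K\in\cR_\xi$ contains a member of $\cK$, and take $\eta<\xi$ and $\theta$ from \eqref{resolved}. Some member of $\cK$ misses $\theta$. By nestedness, some member lies in $K\setminus\{\theta\}$. The observation now contradicts the minimality of $\xi$, so (B) holds.

Finally, we show by induction that $\cR_\xi\cap\cD_\xi=\varnothing$. If $K$ belongs to both, take $\eta<\xi$ and $\theta$ from \eqref{resolved}. Of two disjoint members of $\cD_\eta$ inside $K$, one misses $\theta$. It lies in a member of $\cR_\eta$, which then belongs to $\cD_\eta$ as well, a contradiction. Thus $r(K)<\lambda$ for all $K$, that is, $d(\Omega)\le\lambda$.
\end{proof}

\begin{corollary}\label{log}
Let $\cH$ be a chain, let $\Omega$ have $N$ elements, $2\le N<\infty$, and let {\rm(A)} hold. Then $\Gamma^{n}[\alpha]=\pr\alpha\cH$ for every m/f $\alpha$, where $n=\lceil\log_2N\rceil$. For each $N$ there are such $\Omega$ and $\cH$ for which $n-1$ iterations do not suffice.
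\end{corollary}

\begin{proof}
A member of $\cD_j$ has at least $2^j$ points, and a branch has fewer than $N$ points. Hence $d(\Omega)\le n$.

For sharpness, let $T=\{0,\dots,n\}$ and let $\cH$ consist of its non-empty initial segments. Choose $N$ binary words on $T$ that begin with $0$, including all $2^{n-1}$ words that begin with $00$. Since $N>2^{n-1}$, the latter words form a branch, and its rank is $n-1$.
\end{proof}

Call an m/f \emph{compact-valued} if its values are compact in some Hausdorff topology on $Z$ for which all relations $\sim_A$, $A\in\cH$, are closed in $Z\times Z$. Uniform and pointwise convergence of $\mathbb R^n$-valued trajectories give such topologies. The sufficiency of $\aleph_0$ iterations under compactness goes back to Chentsov \cite{Ch97,Ch01}. The next theorem gives the exact number.

\begin{theorem}\label{compact}
Let $\cH$ be a chain, let $\Omega$ be arbitrary, and let $\lambda$ be an ordinal. The equality $\Gamma^\lambda[\alpha]=\pr\alpha\cH$ holds for every compact-valued m/f $\alpha$ if and only if $\lambda\ge\min\{d(\Omega),\aleph_0\}$. For each smaller $\lambda$, it fails for an m/f with finite $Z$.
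\end{theorem}

\begin{proof}
1. Let $\alpha$ be compact-valued. For fixed $h$ and $\nu$, the sets $\{h'\in\alpha(\nu)\mid h'\sim_Ah\}$, $A\in\cH$, are compact and nested. Therefore $\Gamma[\alpha](\omega)$ consists of those $h\in\alpha(\omega)$ for which
\begin{equation}\label{gamma}
\text{for each $\nu\ne\omega$ with $s(\omega,\nu)\ne\varnothing$ there is $h'\in\alpha(\nu)$ with $h'\sim_{s(\omega,\nu)}h$.}
\end{equation}
For each $\nu$, this condition defines the projection of a compact subset of $\alpha(\omega)\times\alpha(\nu)$. So $\Gamma[\alpha]$ is compact-valued.

For a non-empty finite $F\subset\Omega$, let $\cH_F$ consist of $T$ and the non-empty sets $s(\omega,\nu)$ with distinct $\omega,\nu\in F$. The pair $(F,\cH_F)$ has the same function $s$ and satisfies (A) and (B). Denote its depth by $d(F)$ and its operator by $\Gamma_F$. This operator is given by \eqref{gamma} with $\nu$ restricted to $F$. Hence, for compact-valued $\alpha$,
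\begin{equation}\label{restrict}
\Gamma^n[\alpha]|_F\sqsubseteq\Gamma_F^n[\alpha|_F],\qquad n<\aleph_0 .
\end{equation}

2. We show that
\begin{equation}\label{sup}
\sup_Fd(F)=\min\{d(\Omega),\aleph_0\}.
\end{equation}
Call a singleton a $0$-fork. An $(n+1)$-fork is a union of two $n$-forks $D_0,D_1$ such that $s$ is constant on $D_0\times D_1$ and this constant is less than all values of $s$ on $D_0^2$ and $D_1^2$. Two $n$-forks in disjoint branches form an $(n+1)$-fork. Conversely, if an $(n+1)$-fork lies in a branch $K$, its halves lie in the disjoint branches $K(\nu_1,\nu_0)$ and $K(\nu_0,\nu_1)$ inside $K$, where $\nu_i\in D_i$. By induction, $K\in\cD_n$ if and only if $K$ contains an $n$-fork.

So $d(\Omega)>n$ means that there are an $n$-fork $D$ and a point $\omega$ such that $s(\omega,\cdot)$ has a constant non-empty value on $D$, less than all values of $s$ on $D^2$. This condition involves only the values of $s$ on a finite set, and the same description applies to $d(F)$. This proves \eqref{sup}.

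3. Let $\lambda\ge\sup_Fd(F)$, let $\alpha$ be compact-valued, and let $h\in\Gamma^\lambda[\alpha](\omega)$. Take a finite $F$ with $\omega\in F\subset\Omega_\omega=\{\nu\mid s(\omega,\nu)\ne\varnothing\}$. By \eqref{restrict}, $h\in\Gamma_F^{d(F)}[\alpha|_F](\omega)$. Theorems~\ref{iter} and~\ref{main} give a selector $f$ of $\alpha$ on $F$ such that
\[
f(\omega)=h,\qquad f(\nu)\sim_{s(\nu,\nu')}f(\nu')\quad\text{for distinct }\nu,\nu'\in F .
\]
In particular, $\alpha$ has non-empty values on $\Omega_\omega$. The displayed conditions define non-empty closed subsets of the compact space $\prod_{\nu\in\Omega_\omega}\alpha(\nu)$, and these subsets decrease as $F$ grows. A common point of them is a non-anticipative selector on $\Omega_\omega$ through $h$. As in step 2 of the proof of Theorem~\ref{main}, we get $h\in\pr\alpha\cH(\omega)$.

4. Let $\lambda=n<d(F)$ for some finite $F$. By Theorem~\ref{iter} and Remark~\ref{finite}, there are an m/f $\gamma$ on $F$ with finite $Z$, a point $\omega\in F$, and a trajectory
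\[
h\in\Gamma_F^n[\gamma](\omega)\setminus\pr\gamma{\cH_F}(\omega).
\]
Order $F$ linearly. For $\nu\in\Omega$, let $q(\nu)$ be the first point of $F$ that maximizes $s(\nu,\cdot)$. Then $q$ is the identity on $F$. Moreover, $\nu\sim_A\nu'$ with $A\in\cH$ implies $q(\nu)\sim_Aq(\nu')$. Indeed, if the corresponding cell meets $F$, it contains both $q(\nu)$ and $q(\nu')$. Otherwise $s(\nu,\cdot)=s(\nu',\cdot)$ on $F$, and so $q(\nu)=q(\nu')$.

It follows that $\Gamma_F[\delta]\circ q\sqsubseteq\Gamma[\delta\circ q]$ for every m/f $\delta$ on $F$. Hence $h\in\Gamma^n[\alpha](\omega)$ for $\alpha=\gamma\circ q$. On the other hand, $\beta=\pr\alpha\cH$ has finite values and is a fixed point of $\Gamma$. By \eqref{restrict}, $\beta|_F$ is an $\cH_F$-non-anticipative multiselector of $\gamma$. Therefore $h\notin\beta(\omega)$.
\end{proof}

\section{Examples}\label{examples}

In this section, the families $\cR_\xi$ refer to the full schedule.

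\subsection{Example 1}

Let $T=[0,1]$, $\cH=\{[0,t]\mid t\in T\}$, $|Y|\ge2$ and $m\ge1$. Let $\Omega$ consist of the left-continuous step functions with a fixed value at $0$ and at most $m$ jumps. A jump at $t\in[0,1)$ means that $\omega(t+)\ne\omega(t)$.

Two distinct disturbances agree on a greatest segment $[0,t]$ and have different right limits at $t$. A branch with base $[0,t]$ therefore consists of all disturbances with a prescribed restriction to $[0,t]$ and a prescribed right limit at $t$. Suppose that these data leave $j$ jumps unused. Taking as a gate the disturbance with no further jumps, we see by induction that the branch belongs to $\cR_{j+1}$. If $j\ge1$, it contains two disjoint branches with $j-1$ unused jumps, so by induction it belongs to $\cD_j$. The value $j=m$ occurs. Hence $d(\Omega)=m+1$, and
\[
\pr\alpha\cH=\Gamma^{m+1}[\alpha]\qquad\text{for every m/f }\alpha .
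\]
By Theorem~\ref{compact}, the exponent cannot be lowered even for finite sets $Z$. No finite superposition of single projections is exact, because every $[0,t]$ with $t<1$ is a base.

At the constant disturbance $\omega_0$, all branches belong to $\cR_m$. Let $J$ be any real-valued cost on $\Omega\times Z$, and put $\alpha^c(\omega)=\{h\in Z\mid J(\omega,h)\le c\}$. By Theorem~\ref{main}, a single-valued non-anticipative strategy guarantees the result $c$ if and only if $\Gamma^m[\alpha^c](\omega_0)\ne\varnothing$.

If any finite number of jumps is allowed, every branch contains two disjoint branches. Then $d(\Omega)=\infty$, and no schedule is exact.

\subsection{Example 2}

Let $T=[0,2]$, $\cH=\{[0,t]\mid t\in T\}$ and $\Omega=\{v_1,v_2,\dots\}$, where $v_i=\mathbf 1_{(t_i,2]}$. Condition (A) holds.

The choice $t_i=1+1/i$ gives the disturbance set of \cite[Example~3]{Se23}. Its branches are the singletons and the sets $\{v_1,\dots,v_k\}$. So (B) holds and $d(\Omega)=2$, and two iterations suffice for every m/f.

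For $t_i=1-1/i$, the branches are the singletons and the tails $\{v_i\mid i>k\}$, $k\ge1$. Again $d(\Omega)=2$, so two iterations suffice for compact-valued m/f. However, the tails have no common point, so no schedule is exact for all m/f. Adding the single disturbance $\mathbf 1_{(1,2]}$ restores (B), and two iterations are then exact.

\subsection{Example 3}

Here $\cH$ is not a chain. Let $T=\{1,2\}\times[0,1]$ describe two channels with independent clocks, and let $\cH$ consist of all sets
\[
A_{p,q}=(\{1\}\times[0,p])\cup(\{2\}\times[0,q]),\qquad p,q\in[0,1].
\]
The disturbance $v_{p,q}=\mathbf 1_{T\setminus A_{p,q}}$ represents failures of the channels at the instants $p$ and $q$. Thus $v_{1,1}=0$ means that there is no failure.

Let $\Omega$ consist of the $v_{p,q}$ with $p=1$ or $q=1$, so that at most one channel fails. Every cell with more than one point contains $0$. The branches at $0$ are therefore the singletons $\{v_{p,q}\}$, $v_{p,q}\ne0$, with bases $A_{p,q}$. By Theorem~\ref{main}, an m/f $\alpha$ has a non-anticipative selector on $\Omega$ if and only if $\Gamma[\alpha](0)\ne\varnothing$.

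Now let $\Omega$ consist of all $v_{p,q}$. The cells with labels $A_{1,0}$ and $A_{0,1}$ that miss $0$ connect $\Omega\setminus\{0\}$ into one branch. The two cells with these labels through $0$ have no other common point. So this branch has no gate, and no schedule is exact at $0$.

\section{Conclusion}\label{conclusion}

Exactness of a superposition depends only on how its schedule fits the branches of $\Omega$. Our lower bounds concern the worst case over all m/f, or over all compact-valued m/f, and a particular control problem may need fewer steps. We do not know whether these bounds are attained by m/f generated by linear systems with convex constraints. We also leave open the analogue of Theorem~\ref{compact} for families $\cH$ that are not chains.

\end{document}
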